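\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\D}{D_{n,\eps}}
\newcommand{\Db}{\bar D_{n,\eps}}
\newcommand{\G}{G_{n,\eps}}
\newcommand{\Del}{\Delta_{n,\eps}}

\begin{document}

\title{Sharp error bounds for the a priori truncation of\\
homogeneous normalized completely random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies the $\eps$-approximation of a homogeneous normalized completely random
measure, which Argiento, Bianchini and Guglielmi showed to converge in law as $\eps\to0$.
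For every L\'evy intensity, sample size $n$ and threshold $\eps$, we bound from above and below
the total variation error in the joint law of the sample and the usual auxiliary variable. This
gives a necessary and sufficient condition for convergence when $n$ grows. For regular intensities
of order $s^{-1-\sigma}$ at the origin, the relative error of the partition probabilities vanishes
uniformly if and only if $n=o(\Lambda_\eps^{1-\sigma})$, where $\Lambda_\eps$ is the mean number
of retained jumps. In that range the posterior is accurate for every kernel and every data set.

The total variation error in the law of the sample alone is determined in two applications. For
the Dirichlet and normalized Bessel random measures we find its exact order. For power-law
intensities, including the generalized gamma, we find an asymptotic equivalent, valid however
$n\to\infty$ and $\eps\to0$. There the error vanishes if and only if
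$n^{1-\sigma/2}\eps^{1-\sigma}\to0$, whereas the standard coupling bound requires
$n\eps^{1-\sigma}\to0$.

\vskip6pt
\noindent{\bf Keywords}: Bayesian nonparametric mixtures
\textbullet~normalized completely random measure
\textbullet~truncation error
\textbullet~random partition
\textbullet~total variation distance
\end{abstract}

\section{Introduction}

Normalized completely random measures (Regazzini et al., 2003) are a standard choice of mixing
measure in Bayesian nonparametric mixtures. They have infinitely many atoms, and a posterior
sampler must deal with this in some way. It can integrate the measure out (Favaro and Teh, 2013),
use latent variables that leave finitely many atoms active (Griffin and Walker, 2011; Mena et al.,
2026), or replace the prior by a finite dimensional one. The last option changes the model, so one
needs to know how large the change is at the sample size in hand.

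Argiento et al.\ (2015), extending their construction for normalized generalized gamma (NGG)
processes (Argiento et al., 2016), keep the jumps larger than a threshold $\eps$ and add one more,
so that the measure can always be normalized. Their main result is that, as $\eps\to0$, the
probability of each fixed partition converges and the approximation converges in law. It gives no
rate, and it does not say how $\eps$ should depend on the sample size $n$.

Quantitative results on truncation go back to Ishwaran and James (2001). The most general ones we
know are those of Campbell et al.\ (2019), who bound the total variation error by the probability
that the sample contains a discarded atom; see also Lee et al.\ (2023). We call this the
\emph{coupling bound}. Other truncations are studied by Arbel et al.\ (2019) and Zhang and Dassios
(2024). For approximations with iid weights, Nguyen et al.\ (2024) prove convergence of partition
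probabilities, with error bounds in the Dirichlet case. On the posterior side, Li and Campbell
(2021) bound the truncation error in network models. Ascolani (2026) shows, for Dirichlet process
mixtures with a large enough mass parameter and data from a finite mixture, that order $\log n$
sticks are necessary and sufficient to reproduce the posterior allocations.

In this work we estimate the error of the $\eps$-approximation itself. It can be far from the
coupling bound, for two reasons. A discarded atom typically appears in the sample as a singleton,
and the loss of a few singletons is hidden by the fluctuations in their total number. On the
other hand, the extra jump perturbs the partition even if no discarded atom is sampled.

The first effect is familiar in Poisson approximation (Barbour et al., 1992), and we reach it
through the Poissonization of Karlin (1967); see also Gnedin et al.\ (2007). The difficulty is
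that normalization stops the Poisson scheme at a random time which depends on all the jumps.
General bounds at stopping times, in terms of the Hellinger process, are due to Kabanov et al.\
(1986). We use instead the fact that both the likelihood ratio and the stopping time are monotone
in the Poisson configuration, so that the Harris--FKG inequality separates them.

Our results are the following. First we prove non-asymptotic upper and lower bounds, and a
necessary and sufficient condition for convergence, under no more assumptions than those of
Argiento et al.\ (2015) (Section~\ref{sec:general}). Then we find the exact range of $n$ in which
their convergence of partition probabilities is uniform in relative error, which controls the
posterior for all data sets (Section~\ref{sec:mixtures}). Section~\ref{sec:gamma} gives the order
of the total variation error for the Dirichlet and normalized Bessel random measures, and
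Section~\ref{sec:power} gives its exact asymptotics for power-law intensities. For the normalized
inverse Gaussian process, for example, the mean number of atoms has to dominate $n^{3/4}$, while
the coupling bound asks that it dominate $n$. Notation is fixed in Section~\ref{sec:prelim}, and
Section~\ref{sec:last} discusses what remains open.

\section{Preliminaries on the $\eps$-approximation}
\label{sec:prelim}

Let $\nu(ds)=\kappa\rho(s)ds$, $\kappa>0$, be a measure on $(0,\infty)$ with
\begin{equation}\label{eq:reg}
\int\min\{1,s\}\,\nu(ds)<\infty,\qquad \nu((0,\infty))=\infty .
\end{equation}
Let $\{J_i\}_{i\ge1}$ be a Poisson process with intensity $\nu$, let $T=\sum_{i\ge1}J_i$, and let
$\tau_0,\tau_1,\dots$ be iid from a non-atomic law $P_0$, independently of the jumps. The
normalized completely random measure is $P=T^{-1}\sum_{i\ge1}J_i\delta_{\tau_i}$. Put
\[
\Lambda=\Lambda_\eps=\nu((\eps,\infty)),\qquad m=m_\eps=\int_0^\eps s\,\nu(ds),
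\]
and assume throughout that $\Lambda>0$. Let $J_0$ be an independent jump with law
$\uno(s>\eps)\nu(ds)/\Lambda$. The $\eps$-NormCRM process of Argiento et al.\ (2015) is
\[
P_\eps=\frac1{T_\eps}\sum_{i\ge0:\,J_i>\eps}J_i\delta_{\tau_i},\qquad
T_\eps=\sum_{i\ge0:\,J_i>\eps}J_i .
\]
For $u>0$ and $j\ge1$ define
\[
\psi(u)=\int(1-\e^{-us})\nu(ds),\qquad c_j(u)=\int s^j\e^{-us}\nu(ds),\qquad
\lambda_j(u)=\frac{u^jc_j(u)}{j!},
\]
so that $\sum_j\lambda_j=\psi$. A superscript $>$ or $<$ means that $\nu$ is restricted to
$(\eps,\infty)$ or $(0,\eps]$. Let $r_j=c_j^</c_j$. Since $c^<_{j+1}\le\eps c_j^<$ and
$c^>_{j+1}\ge\eps c^>_j$, we have
\begin{equation}\label{eq:r}
1>r_1(u)\ge r_2(u)\ge\dots>0,\qquad r_1(u)\le m/c_1(u),\qquad \psi^<(u)\le um .
\end{equation}

A sample $\bm\theta=(\theta_1,\dots,\theta_n)$ from $P$ induces a partition $\Pi_n$ of
$\{1,\dots,n\}$, with $K_n$ blocks. Let $U=\Gamma_n/T$, where $\Gamma_n$ is an independent
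gamma$(n,1)$ variable. At a partition $\cC$ with block sizes $n_1,\dots,n_k$, the density of
$(U,\Pi_n)$ is (Pitman, 2003; James et al., 2009)
\begin{equation}\label{eq:f0}
f_0(u,\cC)=\frac{u^{n-1}}{\Gamma(n)}\e^{-\psi(u)}\prod_{i=1}^kc_{n_i}(u).
\end{equation}
For a sample from $P_\eps$, with auxiliary variable $\Gamma_n/T_\eps$, the density is
(Argiento et al., 2015, Propositions 1 and 4)
\begin{equation}\label{eq:feps}
f_\eps(u,\cC)=\Big(1+\frac{k-\psi^>(u)}{\Lambda}\Big)g_\eps(u,\cC),\qquad
g_\eps(u,\cC)=\frac{u^{n-1}}{\Gamma(n)}\e^{-\psi^>(u)}\prod_{i=1}^kc^>_{n_i}(u).
\end{equation}
We write $p_0,p_\eps,q_\eps$ for the integrals of $f_0,f_\eps,g_\eps$ with respect to $u$. The
first two are the exchangeable partition probability functions (eppfs) of $P$ and $P_\eps$. With
$\|f\|=\sum_\cC\int|f(u,\cC)|du$, the errors we study are
\[
\D=\frac12\sum_\cC|p_\eps(\cC)-p_0(\cC)|,\qquad
\Db=\frac12\|f_\eps-f_0\|,\qquad
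\Del=\max_\cC\Big|\frac{p_\eps(\cC)}{p_0(\cC)}-1\Big| .
\]
In both models the blocks receive iid labels from $P_0$. Hence $\D$ is the total variation
distance between the two laws of $\bm\theta$, and $\Db\ge\D$ is the distance between the two laws
of $\bm\theta$ together with the auxiliary variable. By consistency of the partitions, $\D$ and
$\Del$ are nondecreasing in $n$.

We realize the sample in continuous time. Mark each $J_i$, $i\ge1$, with an independent Poisson
process of arrivals of rate $J_i$. The marked jumps form a Poisson process $\xi$. Given the jumps,
the pooled arrivals have rate $T$ and their sources are iid with probabilities $J_i/T$. So we may
take $U$ to be the time of the $n$-th arrival, and $\Pi_n$ the grouping of the first $n$ arrivals
by source. Let $M_j(t)$ count the jumps with exactly $j$ arrivals in $[0,t]$. For fixed $t$ these
are independent Poisson variables with means $\lambda_j(t)$. Put $K(t)=\sum_jM_j(t)$, so that
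$K_n=K(U)$.

Using only the $J_i>\eps$, $i\ge1$, we define $U^>$, $\Pi_n^>$ and $K^>(t)$ in the same way. Then
$g_\eps$ is the density of $(U^>,\Pi_n^>)$ on $\{U^><\infty\}$. With probability $\e^{-\Lambda}$
there is no such jump, and then $U^>=\infty$, $K^>(U^>)=0$ and $\psi^>(U^>)=\Lambda$.

\begin{lemma}\label{lem:basic}
For all $n\ge1$ and $t>0$,
\begin{gather}
\Prob(U^>>t)\le\exp\{1-\psi^>(t/(2n))\},\label{eq:tail}\\
\E\{K^>(U^>)-\psi^>(U^>)\}^2=\E\,\psi^>(U^>)=\E K^>(U^>)\le\min\{n,\Lambda\}.\label{eq:wald}
\end{gather}
The same holds without the superscripts, with $\Lambda$ replaced by $\infty$.
\end{lemma}

\begin{proof}
If $N$ is the number of arrivals in $[0,t]$ from jumps larger than $\eps$, then
\[
\Prob(N<n)\le\E\,\e^{1-N/n}=\exp\{1-\psi^>(t(1-\e^{-1/n}))\},
\]
and $1-\e^{-1/n}\ge1/(2n)$. Next, consider the filtration that reveals each marked jump at its
first arrival. In it, $K^>$ is a Poisson process with mean function $\psi^>$ and $U^>$ is a
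stopping time. Apply Wald's identities at $U^>\wedge t$ and let $t\to\infty$.
\end{proof}

Section~\ref{sec:general} assumes only \eqref{eq:reg}. Afterwards we take
$\rho(s)=h(s)s^{-1-\sigma}/\Gamma(1-\sigma)$ under one of two conditions.
\begin{itemize}
\item[(A)] $\sigma=0$, and there are $C_0\ge1$ and $a_0>0$ such that $|h(s)-1|\le C_0s$ and
$h(s)\le C_0s^{-a_0}$ for all $s>0$.
\item[(B)] $0<\sigma<1$, $h$ is locally absolutely continuous on $[0,\infty)$, $h(0)=1$, and
$\int_0^\infty|h'(s)|s^{-\sigma}ds<\infty$.
\end{itemize}
Condition (A) covers the Dirichlet process, $h(s)=\e^{-\omega s}$ with $\omega>0$, and the
normalized Bessel random measure, $h(s)=\e^{-\omega s}I_0(s)$ with $\omega\ge1$. Condition (B)
covers the NGG and normalized stable processes, $h(s)=\e^{-\omega s}$ with $\omega\ge0$.

The letters $c,C$ denote positive constants depending only on $\nu$, and $x\asymp y$ means
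$cy\le x\le Cy$. Under (A), $\nu$ differs from $\kappa s^{-1}\e^{-s}ds$ by a finite signed measure.
Therefore, uniformly in $u$ and as $\eps\to0$,
\begin{equation}\label{eq:A}
\psi(u)=\kappa\log(1+u)+O(1),\qquad\Lambda=\kappa\log(1/\eps)+O(1),\qquad m\le C\eps .
\end{equation}
Under (B), let $\nu_*$ be the stable intensity obtained for $h\equiv1$, whose Laplace exponent is
$\psi_*(u)=\kappa u^\sigma/\sigma$. Fubini's theorem gives $\int|1-h|\,d\nu_*<\infty$, whence
\begin{equation}\label{eq:B}
\begin{gathered}
\psi=\psi_*+O(1),\qquad\lambda_1=\sigma\psi_*+O(1),\qquad
\lambda_2=\tfrac12\sigma(1-\sigma)\psi_*+O(1),\\
\Lambda\sim\frac{\kappa\eps^{-\sigma}}{\sigma\Gamma(1-\sigma)},\qquad
m\sim\frac{\kappa\eps^{1-\sigma}}{\Gamma(2-\sigma)} .
\end{gathered}
\end{equation}
In this case $1/T$ has moments of all orders.

\section{Total variation error for a general intensity}
\label{sec:general}

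The goal here is to reduce the error to a comparison between independent Poisson variables. Let
$d_\eps(t)$ be the total variation distance between $\bigotimes_j\mathrm{Poisson}(\lambda_j(t))$
and $\bigotimes_j\mathrm{Poisson}(\lambda^>_j(t))$, and put
\[
\chi_\eps(t)=\Big(\sum_{j\ge1}\frac{\lambda_j^<(t)^2}{\lambda_j(t)}\Big)^{1/2},\qquad
\G=\|(f_0-g_\eps)^+\| .
\]
Thus $\G$ is the error caused by discarding the small jumps, before $J_0$ is added.

\begin{proposition}\label{prop:general}
Assume \eqref{eq:reg}. For every $n\ge1$ and every $\eps>0$ with $\Lambda_\eps>0$,
\begin{gather}
\sup_{0<y<1}y\,\Prob\{d_\eps(U)>y\}\ \le\ \G\ \le\ \e\cdot\E\,d_\eps(U),\label{eq:main}\\
|\Db-\G|\le\frac{\sqrt{\min\{n,\Lambda_\eps\}}}{2\Lambda_\eps},\label{eq:extra}
\end{gather}
and for every $t>0$,
\begin{equation}\label{eq:d}
1-\e^{-\chi_\eps(t)^2/8}\le d_\eps(t)\le\min\{\chi_\eps(t),\,1-\e^{-\psi^<(t)}\},\qquad
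\chi_\eps(t)\le\frac{t\,m_\eps}{\sqrt{\lambda_1(t)}} .
\end{equation}
Consequently, along any sequence of pairs $(n,\eps)$ with $\eps\to0$,
\[
\Db\to0\quad\text{if and only if}\quad\chi_\eps(\Gamma_n/T)\to0\text{ in probability.}
\]
\end{proposition}

\begin{proof}
We drop the subscript of $d_\eps$ and $\chi_\eps$. Let $\cF_t$ be generated by the arrival times
up to $t$ and their grouping by source, the sizes of the jumps being hidden. Given $(M_j(t))_j$,
the times in each group are iid uniform on $[0,t]$, whatever the intensity. Hence, on $\cF_t$, the
density of the law under $\nu^>$ with respect to the law under $\nu$ is
\begin{equation}\label{eq:L}
L_t=\e^{\psi^<(t)}\prod_{j\ge1}(1-r_j(t))^{M_j(t)},\qquad L_0=1 .
\end{equation}
So $L$ is a right-continuous martingale, $U$ is a stopping time, and
$L_U=(g_\eps/f_0)(U,\Pi_n)$. In particular,
\[
d(t)=\E(1-L_t)^+=\E(L_t-1)^+,\qquad \G=\E(1-L_U)^+ .
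\]
The process $(1-L_t)^+$ is a bounded submartingale, almost surely continuous at each fixed $t$.
Thus $d$ is continuous and nondecreasing, with $d(0)=0$. Also $d(t)>0$ for $t>0$, since $r_1>0$.

Adding a marked jump to $\xi$ can only decrease $L_t$, and can only decrease $U$. The Harris--FKG
inequality states that two square integrable, decreasing functionals of a Poisson process have
nonnegative covariance (Last and Penrose, 2017, Theorem 20.4). It gives, for all $s,t>0$,
\begin{equation}\label{eq:harris}
\E[(1-L_t)^+;U>s]\ \le\ d(t)\,\Prob(U>s)\ \le\ \E[(L_t-1)^+;U>s].
\end{equation}
For $y>0$ let $t(y)=\sup\{t:d(t)\le y\}\in(0,\infty]$. Then $\{U>t(y)\}=\{d(U)>y\}$, and
$d(t(y))=y$ when $t(y)$ is finite.

By optional sampling and the second inequality in \eqref{eq:harris},
\[
\G\ge\E(1-L_{U\wedge t})^+=\E(L_{U\wedge t}-1)^+\ge d(t)\,\Prob(U>t).
\]
Taking $t=t(y)$ proves the lower bound in \eqref{eq:main}; if $t(y)=\infty$ there is nothing to
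prove.

By optional sampling and the first inequality in \eqref{eq:harris}, for $s<t<\infty$,
\begin{equation}\label{eq:block}
\E[(1-L_U)^+;s<U\le t]\le\E[(1-L_t)^+;s<U\le t]\le d(t)\,\Prob(U>s).
\end{equation}
This extends to $t=\infty$, with $d(\infty)=\sup d$, by monotone convergence. Fix $v\in[0,1)$, put
$y_i=\e^{v-i}$, and sum \eqref{eq:block} over the nonempty intervals $(t(y_i),t(y_{i-1})]$,
$i\ge1$, which cover $(0,\infty)$. We obtain
\[
\G\le\e\sum_{i\ge1}\e^{v-i}\,\Prob\{d(U)>\e^{v-i}\}.
\]
Integration over $v\in[0,1)$ turns the sum into $\int_0^1\Prob\{d(U)>y\}dy=\E\,d(U)$, and
\eqref{eq:main} follows.

Now make $g_\eps$ a probability law by placing mass $\e^{-\Lambda}$ at an extra point. Its total
variation distance from $f_0$ is $\G$. By \eqref{eq:feps} and \eqref{eq:wald}, its distance from
$f_\eps$ is
\begin{equation}\label{eq:fg}
\frac12\big(\|f_\eps-g_\eps\|+\e^{-\Lambda}\big)=\frac{\E|K^>(U^>)-\psi^>(U^>)|}{2\Lambda}
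\le\frac{\sqrt{\min\{n,\Lambda\}}}{2\Lambda}.
\end{equation}
The triangle inequality gives \eqref{eq:extra}.

The Poisson generating function yields
\begin{equation}\label{eq:moments}
\E L_t^2=\e^{\chi(t)^2},\qquad
\E\sqrt{L_t}=\exp\Big\{-\frac12\sum_j\lambda_j(t)\big(1-\sqrt{1-r_j(t)}\big)^2\Big\}.
\end{equation}
Since $r/2\le1-\sqrt{1-r}\le r$, we have $\e^{-\chi^2/2}\le\E\sqrt{L_t}\le\e^{-\chi^2/8}$. Le Cam's
inequalities $1-\E\sqrt{L_t}\le d(t)\le\{1-(\E\sqrt{L_t})^2\}^{1/2}$ now give both bounds on $d$ in
terms of $\chi$. The two Poisson vectors coincide when no small jump has an arrival by time $t$,
so $d\le1-\e^{-\psi^<}$. By \eqref{eq:r}, $\chi^2\le r_1\psi^<\le(tm)^2/\lambda_1$. This proves
\eqref{eq:d}.

Finally, $\Lambda\to\infty$ as $\eps\to0$. By \eqref{eq:main} and \eqref{eq:extra}, $\Db\to0$ if
and only if $d(U)\to0$ in probability, and by \eqref{eq:d} this is equivalent to $\chi(U)\to0$ in
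probability.
\end{proof}

For fixed $n$ the criterion always holds, because $m_\eps\to0$. This gives convergence of the
eppfs and of all mixed moments of $P_\eps$, hence Propositions 2 and 3 of Argiento et al.\ (2015).
The two sides of \eqref{eq:main} differ at most by a logarithm: if $w$ is the left side, then
$\E\,d_\eps(U)\le\int_0^1\min\{1,w/y\}dy=w\log(\e/w)$.

To compare with the coupling bound, note that the sample contains a discarded atom exactly when a
small jump has an arrival before $U^>$. As $U^>\ge U$ is independent of the small jumps, this
event has probability
\begin{equation}\label{eq:coupling}
\E\{1-\e^{-\psi^<(U^>)}\}\ \ge\ \E\{1-\e^{-\psi^<(U)}\}\ \ge\ \E\,d_\eps(U).
\end{equation}
So the upper bound in \eqref{eq:main} never exceeds $\e$ times the coupling bound.
Section~\ref{sec:power} shows that it can be smaller by a power of $n$.

\section{$\eps$-NormCRM mixtures: the error a posteriori}
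\label{sec:mixtures}

Suppose that the data $Y_i$ are drawn independently from a kernel with parameter $\theta_i$, and
that $\bm\theta$ is a sample from either $P$ or $P_\eps$. Let $d_1$ be the total variation distance
between the two marginal laws of the data. Let $d_2$ be the distance between the two posteriors of
$\bm\theta$, averaged over the exact marginal law. The two joint laws of data and parameters are
at distance $\D$, and $d_1\le\D$. Comparing each with the law formed from the exact marginal and
the approximate posterior, we get, for every kernel,
\[
\D\le d_1+d_2\le3\D .
\]

A statement for \emph{every} data set requires $\Del$. The ratio of the two prior laws of
$\bm\theta$ lies in $[1-\Del,1+\Del]$. If $\Del<1$, then for any kernel and any data with positive
finite marginal likelihood, the ratio of the marginal likelihoods lies in the same interval. The
ratio of the posteriors is therefore at least $(1-\Del)/(1+\Del)$, and their distance is at most
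$2\Del$. The next result says exactly when this applies.

\begin{proposition}\label{prop:uniform}
Assume {\rm(A)} or {\rm(B)}. Along any sequence of pairs $(n,\eps)$ with $\eps\to0$,
\[
\Del\to0\quad\text{if and only if}\quad n=o(\Lambda_\eps^{1-\sigma}).
\]
\end{proposition}

\begin{proof}
Since $\Del$ is nondecreasing in $n$, it suffices to treat sequences along which
$n/\Lambda^{1-\sigma}$ has a finite limit. By \eqref{eq:r} and \eqref{eq:feps}, for $u\le t$ and
any $\cC$ with $k$ blocks,
\begin{equation}\label{eq:bulk}
1-\frac{nm}{c_1(t)}\le\frac{g_\eps(u,\cC)}{f_0(u,\cC)}\le\e^{tm},\qquad
\Big|\frac{f_\eps(u,\cC)}{g_\eps(u,\cC)}-1-\frac k\Lambda\Big|\le\frac{\psi(t)}\Lambda .
\end{equation}
Moreover $f_\eps\le(1+n/\Lambda)g_\eps$ for all $u$. So the contribution of $u>t$ to $p_\eps/p_0$
is controlled by
\[
\cE(t)=\max_\cC\frac1{p_0(\cC)}\int_t^\infty\{f_0(u,\cC)+g_\eps(u,\cC)\}\,du .
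\]

\emph{Condition} (A). Put $h_j(u)=j\lambda_j(u)/\kappa=\E\,h(\Gamma_j/u)$. Then
\[
f_0(u,\cC)=w_\cC\,u^{-1}\e^{-\psi(u)}\prod_ih_{n_i}(u),\qquad
w_\cC=\frac{\kappa^k}{\Gamma(n)}\prod_i\Gamma(n_i),
\]
and $g_\eps$ has the same form with $\psi^>$ and $h_j^>=j\lambda_j^>/\kappa\le h_j$. We have
$|h_j(u)-1|\le C_0j/u$. Hence, for $u\ge2C_0n$, the product of the $h_{n_i}(u)$ over any set of
blocks lies in $[1/2,2]$. By \eqref{eq:A}, $p_0(\cC)\ge c\,w_\cC n^{-\kappa}$.

Take $t=n\Lambda^{2/\kappa}$, so that eventually $2C_0n\le t\le1/\eps$. Then
$\int_t^\infty f_0\,du\le Cw_\cC t^{-\kappa}$. Since
$\int_0^\infty h_j^>(u)\,du/u=\Lambda/\kappa$, we also have
\[
\int_t^\infty g_\eps\,du\le2w_\cC\,\e^{-\psi^>(t)}\int_0^\infty h^>_{n_1}(u)\frac{du}u
\le Cw_\cC\Lambda t^{-\kappa}.
\]
Thus $\cE(t)\le C/\Lambda$. Both $n$ and $t$ are bounded by powers of $\log(1/\eps)$, and
$c_1(t)\ge\kappa/(2t)$. So $tm$, $nm/c_1(t)$ and $\psi(t)/\Lambda$ tend to zero. By
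\eqref{eq:bulk}, $p_\eps(\cC)/p_0(\cC)=1+k/\Lambda+o(1)$ uniformly in $\cC$, and
$\Del=n/\Lambda+o(1)$.

\emph{Condition} (B). Let $t_0=n^{1/\sigma}$. By \eqref{eq:B}, $mt_0$ has a finite limit $y$, and
$y=0$ exactly when $n=o(\Lambda^{1-\sigma})$. Also $\eps t_0\to0$ and $n/\Lambda\to0$. As the $c_j$
are decreasing, integration over $(0,t_0)$ gives
\[
p_0(\cC)\ge\frac{t_0^n}{n!}\,\e^{-Cn}\prod_ic_{n_i}(t_0).
\]
For $u\ge t_0$ we have $c_j(u)\le c_j(t_0)$ and $c_j^>(u)\le\e^{-\eps(u-t_0)}c_j(t_0)$. For large
$u$ and $1/\eps$ we have $\psi(u)\ge cu^\sigma$ and
\[
\psi^>(u)\ge(1-\e^{-1})\,\nu\big((\max\{\eps,1/u\},\infty)\big)\ge c\min\{u,1/\eps\}^\sigma .
\]
Splitting the integral of $g_\eps$ at $1/\eps$, we get, for large $A$,
\[
\cE(At_0)\le\e^{Cn}\int_A^\infty x^{n-1}\e^{-cnx^\sigma}dx+\e^{Cn}(n/\eps)^n\e^{-c\Lambda}.
\]
For large $A$ the first term is at most $\int_A^\infty\e^{-cx^\sigma/2}dx$, whatever $n$ is. The
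second tends to zero, because $n\log(n/\eps)=o(\Lambda)$. Hence
\begin{equation}\label{eq:Etail}
\lim_{A\to\infty}\limsup\cE(At_0)=0 .
\end{equation}
For fixed large $A$ and $t=At_0$, both $tm$ and $nm/c_1(t)$ are $O(mt_0)$, and
$\psi(t)/\Lambda\to0$. If $y=0$, then \eqref{eq:bulk} and \eqref{eq:Etail} give $\Del\to0$.

Let $y>0$, so that $n\to\infty$, and let $\cC$ consist of $n$ singletons. Given $\Pi_n=\cC$, the
density of $\psi_*(U)$ at $v=\psi_*(u)$ is proportional to
$v^{-1}\e^{-\psi(u)}(\lambda_1(u)/\sigma)^n$. By \eqref{eq:B}, this function is at most
$C(v+C)^{n-1}\e^{-v}$ for $v\ge1$, and its integral over $[n/2,2n]$ is at least $c\,\Gamma(n)$. Its
integral over $(0,1)$ is at most $C^n$, since $\lambda_1$ is bounded there and
$\int\lambda_1\e^{-\psi}du/u=1$. By the law of large numbers for $\Gamma_n$, it follows that
$\psi_*(U)/n\to1$ in conditional probability.

Then $\lambda_1(U)/n\to\sigma$ and $U\eps\to0$, while $\psi^<(U)$ and $\lambda_1^<(U)$ both tend
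to $z=y(\sigma/\kappa)^{1/\sigma}$. Therefore
\[
\frac{g_\eps}{f_0}(U,\cC)=\e^{\psi^<(U)}(1-r_1(U))^n\to\e^{z-z/\sigma}<1 .
\]
Bounded convergence on $\{U\le At_0\}$, with \eqref{eq:bulk} and \eqref{eq:Etail}, shows that
$p_\eps(\cC)/p_0(\cC)$ has the same limit. So $\Del$ stays away from zero.
\end{proof}

\section{Gamma-type intensities: an application to Dirichlet and normalized Bessel random measures}
\label{sec:gamma}

We return to $\D$, first under (A). For $0<x\le1$, \eqref{eq:A} gives
\[
\varphi(x):=\E\frac x{x+T}=\int_0^\infty x\,\e^{-xu-\psi(u)}du\ \asymp\
\begin{cases}x^\kappa,&\kappa<1,\\ x\log(\e/x),&\kappa=1,\\ x,&\kappa>1.\end{cases}
\]

\begin{proposition}\label{prop:gamma}
Assume {\rm(A)}. There is $n_0$ such that, for $n_0\le n\le1/\eps$,
\begin{equation}\label{eq:gamma}
\D\asymp\frac{\sqrt{\log n}}{\log(1/\eps)}+\varphi(n\eps).
\end{equation}
In particular, as $\eps\to0$, $\D\to0$ if and only if $n\eps\to0$. If $n\to\infty$ with
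$n\le\eps^{-\beta}$ for a fixed $\beta\in(0,1)$, then
\[
\D\sim a_{n,\eps}:=\frac1{\log(1/\eps)}\sqrt{\frac{\log n}{2\pi\kappa}} .
\]
\end{proposition}

\begin{proof}
Let $n\le1/\eps$, and write $a=a_{n,\eps}$ and $\varphi=\varphi(n\eps)$.
Proposition~\ref{prop:general} and Jensen's inequality in $\Gamma_n$ give
\begin{equation}\label{eq:Ggamma}
\frac12\sum_\cC|q_\eps-p_0|\le\G\le\e\cdot\E\min\{1,nm/T\}\le C_1\varphi .
\end{equation}

\emph{The effect of the extra jump.} Put $\ell=\kappa\log n$ and $X=\psi^>(U^>)$. By \eqref{eq:r},
\eqref{eq:A} and monotonicity, $\psi^>(u)=\kappa\log(1+\min\{u,1/\eps\})+O(1)$ for $0\le u\le\infty$.
Since $U^>\ge U$ and $n\le1/\eps$, this implies
\[
-\kappa\log^+(nT/\Gamma_n)-C\le X-\ell\le\psi^>(U^>/(2n))+C .
\]
The left side has bounded mean, as $T$ has finite moments of order less than $a_0$. By
\eqref{eq:tail}, $\Prob\{\psi^>(U^>/(2n))>y\}\le\e^{1-y}$. Hence $\E|X-\ell|\le C$. In
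\[
\Lambda\{p_\eps(\cC)-q_\eps(\cC)\}=\int\{k-\psi^>(u)\}g_\eps(u,\cC)\,du
\]
we may therefore replace $\psi^>(u)$ by $\ell$, at a total cost $O(1)$ over all $\cC$. As
$\ell\e^{-\Lambda}=O(1)$,
\[
\Lambda\sum_\cC|p_\eps-q_\eps|=\E|K^>(U^>)-\ell|+O(1)=\E|K^>(U^>)-X|+O(1).
\]
Now $K^>(U^>)$ is the value of a unit rate Poisson process at time $X$, and $X/\ell\to1$ in mean as
$n\to\infty$. By Anscombe's theorem, $(K^>(U^>)-X)/\sqrt\ell$ is asymptotically standard normal.
Its second moment is bounded by \eqref{eq:wald}, so its absolute mean tends to $\sqrt{2/\pi}$.
With \eqref{eq:Ggamma}, we obtain
\begin{equation}\label{eq:step1}
|\D-(1+o(1))a|\le C_1\varphi\qquad\text{as }n\to\infty,\text{ uniformly in }\eps\le1/n .
\end{equation}
This proves the upper bound in \eqref{eq:gamma} and the last assertion.

\emph{The effect of the discarded jumps.} We show that, for large $n$,
\begin{equation}\label{eq:step2}
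\D\ge c\varphi-C/\Lambda\qquad\text{if }\eps^{-1/2}\le n\le1/\eps .
\end{equation}
Let $M$ be the number of singletons, $(M)_r$ its falling factorial, and $B=\kappa\sup h$, so that
$\lambda_1\le B$. Write $\E_\eps,\Prob_\eps$ for sampling from $P_\eps$. For $1\le r\le n/2$, sum
\eqref{eq:feps} over the partitions in which $r$ prescribed elements are singletons. This gives
\[
\E_\eps(M)_r=\frac n{n-r}\Big\{\E\,\lambda_1^>(\Gamma_{n-r}/T_\eps)^r+O(rB^r/\Lambda)\Big\}.
\]
The total variation distance between $\Gamma_j$ and $\Gamma_{j+1}$ is
$\frac12\E|\Gamma_j/j-1|\le1/(2\sqrt j)$. Since $n^{-1/2}=O(1/\Lambda)$, we deduce
\[
\E_\eps(M)_r=\E\,\lambda_1^>(\Gamma_n/T_\eps)^r+O(rB^r/\Lambda).
\]
The Bonferroni inequalities, stopped at $r=\lfloor n/2\rfloor$, then yield the first of the
following estimates; the second follows in the same way from \eqref{eq:f0}:
\[
\Prob_\eps(M=0)=\E\,\e^{-\lambda_1^>(\Gamma_n/T_\eps)}+O(1/\Lambda),\qquad
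\Prob(M=0)=\E\,\e^{-\lambda_1(\Gamma_n/T)}+O(1/\Lambda).
\]
By (A), $|\lambda_1^>(u)-\kappa\e^{-\eps u}|\le C/u$ and $|\lambda_1(u)-\kappa|\le C/u$. Fix
$0<b<\min\{a_0,1\}$. We have $T_\eps\le T+J_0$ and $\E(T+J_0)^b\le C$. So replacing $\lambda_1^>(u)$
by $\kappa\e^{-\eps u}$ and $\lambda_1$ by $\kappa$ costs $O(n^{-b})=O(1/\Lambda)$. Hence
\[
\D\ge\Prob_\eps(M=0)-\Prob(M=0)
\ge\kappa\e^{-\kappa}\,\E\big(1-\e^{-\eps\Gamma_n/(T+J_0)}\big)-C/\Lambda .
\]
The event $\{\Gamma_n\ge n/2,\ J_0\le n\eps\}$ is independent of $T$. Its probability is bounded
below, because $\Prob(J_0\le n\eps)=(\ell+O(1))/\Lambda\ge1/3$. On this event
$\eps\Gamma_n/(T+J_0)\ge\frac12n\eps/(T+n\eps)$, and \eqref{eq:step2} follows.

To conclude, take $n_0$ large. If $\varphi\le a/(4C_1)$, then \eqref{eq:step1} gives
$\D\ge a/4\ge c(a+\varphi)$. Otherwise $n\ge\eps^{-1/2}$, since $\varphi(\sqrt\eps)=o(1/\Lambda)$.
In this case $1/\Lambda\le Ca/\sqrt{\log n}\le C\varphi/\sqrt{\log n}$, so \eqref{eq:step2} gives
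$\D\ge c(a+\varphi)$ again. The criterion $n\eps\to0$ follows from \eqref{eq:gamma} and
monotonicity in $n$.
\end{proof}

The logarithmic term in \eqref{eq:gamma} is due entirely to $J_0$, and it can be removed. Omit
$J_0$, and condition instead on having at least one jump larger than $\eps$. The eppf becomes
$q_\eps/(1-\e^{-\Lambda})\ge q_\eps$, so its total variation distance from $p_0$ is at most
$\G\le C_1\varphi(n\eps)$. This is polynomially small in $n\eps$.

\section{Power-law intensities: an application to NGG processes}
\label{sec:power}

Assume (B). Let $b(s)=sh'(s)/h(s)$ where $h(s)>0$, and $b(s)=0$ elsewhere. Then
$\int|b|\,d\nu<\infty$. Define
\[
S=\frac1\sigma\Big(\sum_{i\ge1}b(J_i)-\int b\,d\nu\Big),\qquad R=T^{\sigma/2-1},\qquad
\delta=\frac{m_\eps n^{1-\sigma/2}}{\sqrt\kappa}
\sim\frac{\sqrt\kappa\,n^{1-\sigma/2}\eps^{1-\sigma}}{\Gamma(2-\sigma)} .
\]
For the NGG process $S=(\kappa\omega^\sigma-\omega T)/\sigma$, and for the normalized stable
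process $S=0$. Let $Z,Z'$ be standard normal variables, independent of each other and of the
jumps, and let $\Phi$ be their distribution function.

Unlike $\Db$, the distance $\D$ does not see $U$, so we must average the likelihood ratio over
$U$ given the partition. The relevant statistics are
\[
W_n=\frac{\sigma K_n-M_1(U)}{\sqrt{\sigma(1-\sigma)K_n}},\qquad
V_n=\frac{\psi_*(U)-K_n}{\sqrt{K_n}},
\]
of which only the first is a function of $\Pi_n$. The following lemma is proved in the Appendix.
For related Gaussian limits in Ewens--Pitman partitions see Koriyama et al.\ (2022) and Bercu and
Favaro (2024).

\begin{lemma}\label{lem:clt}
Assume {\rm(B)}.
\begin{enumerate}
\item[(a)] $\E\{K_n-\psi(U)\mid\Pi_n\}=\E(S\mid\Pi_n)$ for every $n$.
\item[(b)] $(W_n,V_n,R,S)$ converges in law to $(Z,Z',R,S)$ as $n\to\infty$.
\item[(c)] Let $\phi$ be continuous. If, along a sequence with $n\to\infty$, the variables $Q_n$
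are uniformly integrable and $Q_n-\phi(W_n,V_n,R,S)\to0$ in probability, then
\[
\E\big|\E(Q_n\mid\Pi_n)\big|\to\E\big|\E\{\phi(Z,Z',R,S)\mid Z,R,S\}\big| .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:power}
Assume {\rm(B)} and put $\eta=\sqrt{1-\sigma}\,\delta R$. As $n\to\infty$ and $\eps\to0$ in any
manner,
\begin{equation}\label{eq:power}
\D\sim\frac12\,\E\Big|\e^{\eta Z-\eta^2/2}-1+\frac S{\Lambda_\eps}\Big| .
\end{equation}
In particular, for all large $n$ and small $\eps$,
\begin{equation}\label{eq:order}
\D\asymp\min\big\{1,\ n^{1-\sigma/2}\eps^{1-\sigma}+\eps^\sigma\,\E|S|\big\},
\end{equation}
and if $\delta\to\delta_0\in[0,\infty]$, then
\begin{equation}\label{eq:profile}
\D\to2\,\E\,\Phi\Big(\tfrac12\sqrt{1-\sigma}\,\delta_0\,T^{\sigma/2-1}\Big)-1 .
\end{equation}
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that $\delta\to\delta_0\in[0,\infty]$. Suppose first
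that $\delta_0<\infty$. Then $\eps=O(n^{-(1-\sigma/2)/(1-\sigma)})$. Since
$(1-\sigma/2)/(1-\sigma)>1+\sigma/2$, we have $n^{1+\sigma/2}\eps\to0$, that is,
$n^2\eps m=o(\delta)$.

We expand \eqref{eq:L} at $t=U$. Almost surely $U/n\to1/T$ and $K_n/\psi_*(U)\to1$. We have
$\sum_{j\ge2}\lambda_j^<(u)\le u^2\eps m/2$. By \eqref{eq:r} and \eqref{eq:B}, also
$r_j(u)\le r_2(u)\le Cu^{2-\sigma}\eps m$ for $j\ge2$ and large $u$. So the indices $j\ge2$
contribute $O_\Prob(n^2\eps m)=o_\Prob(\delta)$ to $\log L_U$. Since $r_1(U)\to0$, we get, with all
functions evaluated at $U$,
\[
\log L_U=r_1(\lambda_1-M_1)-\tfrac12r_1^2M_1(1+o_\Prob(1))+o_\Prob(\delta).
\]
Here $r_1\sqrt{\lambda_1}\sim\delta R$, $\lambda_1\sim\sigma K_n$, and
$\lambda_1-M_1=(\sigma K_n-M_1)+\sigma(\psi_*(U)-K_n)+O(1)$. As $W_n$ and $V_n$ are tight,
\begin{equation}\label{eq:lan}
\log L_U=\delta R\big(\sqrt{1-\sigma}\,W_n+\sqrt\sigma\,V_n\big)-\tfrac12\delta^2R^2
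+o_\Prob(\delta).
\end{equation}

\emph{The case $0<\delta_0<\infty$.} By \eqref{eq:fg},
$2\D=\E|\E(L_U-1\mid\Pi_n)|+o(1)$. The variables $L_U$ are nonnegative and have mean at most one.
By \eqref{eq:lan} they converge in law to a variable of mean one, so they are uniformly integrable.
Apply Lemma~\ref{lem:clt}(c) and integrate out $Z'$. With $\eta_0=\sqrt{1-\sigma}\,\delta_0R$,
\[
\D\to\tfrac12\E|\e^{\eta_0Z-\eta_0^2/2}-1|=2\,\E\,\Phi(\eta_0/2)-1>0 .
\]
The right side of \eqref{eq:power} has the same limit.

\emph{The case $\delta_0=\infty$.} For any $x>0$ we can choose $n'\le n$, with $n'\to\infty$, such
that the value of $\delta$ at $(n',\eps)$ tends to $x$. Since $\D\ge D_{n',\eps}$, the previous case
with $x\to\infty$ gives $\D\to1$. The right side of \eqref{eq:power} also tends to one.

\emph{The case $\delta_0=0$.} Put $A=\delta^{-\sigma/4}$ and $\Omega=\{U\le An\}$. Then
$A\delta\to0$. Since $\delta\ge m/\sqrt\kappa$, also $Am\to0$ and $A\le C\Lambda^{1/4}$. We have
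$\psi^>(A/2)\ge\psi(A/2)-Am\ge cA^\sigma$, so \eqref{eq:tail} gives $\Prob(U^>>An)=o(\delta^2)$.
Both $T$ and $T_\eps$ exceed the sum of the $J_i>\eps$, $i\ge1$. Hence $f_0$ and $f_\eps$ each give
mass $o(\delta^2)$ to $\{u>An\}$.

For $1\le x\le A$, \eqref{eq:d} gives $\chi_\eps(xn)\le Cx\delta$. By \eqref{eq:moments} and optional
sampling,
\begin{equation}\label{eq:L2}
\E[(L_U-1)^2;U\le xn]\le Cx^2\delta^2,\qquad1\le x\le A .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:tail}, for every integer $I\ge0$,
\[
\delta^{-1}\E[|L_U-1|;2^In<U\le An]\le C\sum_{i\ge I}2^i\e^{-\psi(2^{i-1})/2}.
\]
The series converges. Together with \eqref{eq:L2}, this shows that $(L_U-1)\uno_\Omega/\delta$ is
uniformly integrable.

Put $\tilde K=K_n-\psi(U)$. By \eqref{eq:wald}, $\E\tilde K^2=\E\psi(U)\le Cn^\sigma\le C\Lambda$.
By \eqref{eq:feps},
\[
\frac{f_\eps}{f_0}(U,\Pi_n)-1=(L_U-1)+\frac{\tilde K}\Lambda
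+\frac{(L_U-1)\tilde K+L_U\psi^<(U)}\Lambda .
\]
On $\Omega$, the last term has absolute mean at most
\[
\frac{CA\delta n^{\sigma/2}+Anm}\Lambda\le CA\delta\Lambda^{-1/2}=o(\delta).
\]
On the complement of $\Omega$, the left side and $\tilde K/\Lambda$ both have absolute mean
$o(\delta)$. Conditioning on $\Pi_n$ and using Lemma~\ref{lem:clt}(a), we obtain
\[
2\D=\E\big|\E\{(L_U-1)\uno_\Omega+S/\Lambda\mid\Pi_n\}\big|+o(\delta).
\]
Let $\gamma=\delta+\E|S|/\Lambda$. Along a further subsequence, $\delta/\gamma\to\alpha$ and
$S/(\Lambda\gamma)\to\beta S$ in mean, where $\alpha,\beta\ge0$ and $\alpha+\beta\,\E|S|=1$. By
\eqref{eq:lan} and Lemma~\ref{lem:clt}(c),
\[
2\D/\gamma\to\E\big|\alpha\sqrt{1-\sigma}\,RZ+\beta S\big| .
\]
By symmetry of $Z$, this limit is at least
$\max\{\alpha\sqrt{1-\sigma}\,\E|RZ|,\ \beta\,\E|S|\}>0$. Finally,
$\E|\e^{xZ-x^2/2}-1-xZ|\le3x^2$ for all $x\ge0$, and $\E R^2<\infty$. So twice the right side of
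\eqref{eq:power}, divided by $\gamma$, has the same limit.

This proves \eqref{eq:power} and \eqref{eq:profile}. We have also shown that every sequence has a
subsequence along which $\D/\min\{1,\gamma\}$ has a positive finite limit, which gives
\eqref{eq:order}.
\end{proof}

Thus $\D\to0$ exactly when $\Lambda_\eps$ dominates $n^{\sigma(2-\sigma)/(2-2\sigma)}$. By
\eqref{eq:coupling}, the coupling bound is at least $c\min\{1,n\eps^{1-\sigma}\}$, so it requires
$\Lambda_\eps$ to dominate $n^{\sigma/(1-\sigma)}$. Between these two orders the exact sample
contains discarded atoms with probability tending to one, and yet no test can tell it from a
sample from $P_\eps$. For an NGG process and a fixed large $n$, the order is
$\eps^{\min\{\sigma,1-\sigma\}}$. The extra jump is the main source of error if $\sigma<1/2$, and
the discarded jumps are if $\sigma>1/2$.

\section{Discussion}
\label{sec:last}

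We have replaced the convergence in law of the $\eps$-approximation by two-sided estimates that
hold as the sample size grows. As $\eps\to0$, the necessary and sufficient conditions are as
follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & $\D\to0$ & $\Del\to0$\\ \hline
Dirichlet, normalized Bessel & $n\eps\to0$ & $n/\log(1/\eps)\to0$\\
NGG, normalized stable & $n^{1-\sigma/2}\eps^{1-\sigma}\to0$ & $n\eps^{\sigma(1-\sigma)}\to0$
\end{tabular}
\end{center}
In the first row, conditioning on a nonempty set of jumps in place of adding one improves the
dependence of $\D$ on $\eps$ from logarithmic to polynomial.

Some limits should be noted. For an arbitrary intensity, our lower bound concerns the sample
together with $U$; lower bounds for the sample alone are proved under (A) or (B). All of them refer
to the latent partition, and for a particular smooth kernel the density estimates may well agree at
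larger values of $\eps$. We have also kept $\eps$ deterministic, and the effect of a prior on it
remains to be studied.

\bigskip
\begin{center}\textbf{APPENDIX: DETAILS ON THE PARTITION UNDER CONDITION (B)}\end{center}

\emph{Proof of Lemma~\ref{lem:clt}}(a). Let $F(s)$ be $s^j\e^{-us}$, $j\ge1$, or $1-\e^{-us}$. Then
$F(s)s^{-\sigma}h(s)$ vanishes at $0$. It also vanishes at $\infty$, because
$s^{-\sigma}\int_0^s|h'|\to0$ by dominated convergence. Since $h'=0$ almost everywhere on
$\{h=0\}$, integration by parts gives $\int bF\,d\nu=\int(\sigma F-sF')\,d\nu$. That is,
\[
\int b(s)s^j\e^{-us}\nu(ds)=(\sigma-j)c_j+uc_{j+1},\qquad
\int b(s)(1-\e^{-us})\nu(ds)=\sigma\psi-uc_1 .
\]
Given $U=u$ and $\Pi_n=\cC$, the jumps consist of a Poisson process with intensity
$\e^{-us}\nu(ds)$ and of $k$ independent jumps with laws $s^{n_i}\e^{-us}\nu(ds)/c_{n_i}(u)$
(James et al., 2009, Theorem 1). Therefore
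\begin{align*}
\sigma\,\E(S\mid U=u,\Pi_n=\cC)
&=\sum_{i=1}^k\Big(\sigma-n_i+\frac{uc_{n_i+1}}{c_{n_i}}\Big)-\sigma\psi+uc_1\\
&=\sigma\{k-\psi(u)\}-\frac{\partial_u\{uf_0(u,\cC)\}}{f_0(u,\cC)} .
\end{align*}
Multiply by $f_0(u,\cC)$ and integrate in $u$. The last term integrates to zero, because
$uf_0(u,\cC)\le\E\{(uT)^n\e^{-uT}\}/\Gamma(n)$ vanishes at $0$ and at $\infty$.

\medskip
\emph{Proof of} (b). Almost surely $K_n/n^\sigma\to\kappa T^{-\sigma}/\sigma$, and the limiting
block frequencies are the $J_i/T$. So the ranked jumps are almost surely functions of
$(\Pi_n)_{n\ge1}$. By martingale convergence, $R_n=\E(R\mid\Pi_n)\to R$ and
$S_n=\E(S\mid\Pi_n)\to S$ in mean.

We first treat $W_n$. Put $K'(t)=K(t)-M_1(t)$ and
\[
w_n(x)=\frac{\sigma K'(nx)-(1-\sigma)M_1(nx)}{\sqrt{\sigma(1-\sigma)\psi_*(nx)}}
=\frac{K'(nx)-(1-\sigma)K(nx)}{\sqrt{\sigma(1-\sigma)\psi_*(nx)}},
\]
so that $W_n=(1+o(1))\,w_n(U/n)$. For fixed $x$, the variables $K'(nx)$ and $M_1(nx)$ are
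independent and Poisson. By \eqref{eq:B} the numerator has mean $O(1)$ and variance
$\sigma(1-\sigma)\psi_*(nx)+O(1)$. Hence $w_n(x)$ converges in law to $Z$.

Deleting the finitely many jumps above a fixed level changes $w_n(x)$ by $o(1)$. So the convergence
also holds conditionally on any event of positive probability determined by those jumps. By
approximation, it holds conditionally on any event of positive probability determined by all the
jumps.

The processes $K$ and $K'$ count first and second arrivals. Each is a Poisson process, with mean
function $\psi$ and $\psi-\lambda_1$ respectively. By Donsker's theorem, $w_n$ is asymptotically
equicontinuous in probability on compact subsets of $(0,\infty)$. Since $U/n\to1/T$, we may replace
$U/n$ by the rounding of $1/T$ to a finite grid, with an error that is arbitrarily small in
probability if the grid is wide and fine enough. Conditioning on the rounded value shows that
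$(W_n,R,S)$ converges in law to $(Z,R,S)$. The same is then true of the $\Pi_n$-measurable vector
$X_n=(W_n,R_n,S_n)$.

Next we show that, for bounded continuous $F$ with $\E F(Z')=0$,
\begin{equation}\label{eq:condclt}
\E\big|\E\{F(V_n)\mid\Pi_n\}\big|\to0 .
\end{equation}
Write $\E_*$ for expectation under the stable intensity $\nu_*$. Under $\nu_*$, \eqref{eq:f0} shows
that $\psi_*(U)$ given $\Pi_n$ is gamma$(K_n,1)$. Thus $\E_*\{F(V_n)\mid\Pi_n\}=e(K_n)$, where
$e(k)$ is bounded and tends to zero. A Poisson process with intensity $h\nu_*$ has a density with
respect to one with intensity $\nu_*$ whenever $\int(1-\sqrt h)^2d\nu_*<\infty$ (Takahashi, 1990).
This holds here, as $(1-\sqrt h)^2\le|1-h|$. The density $H$ is a function of the jumps, so
$H_n=\E_*(H\mid\Pi_n)$ satisfies $\E_*|H-H_n|\to0$. For any function $B_n$ of $\Pi_n$ with
$|B_n|\le1$,
\[
\big|\E\{B_nF(V_n)\}\big|=\big|\E_*\{HB_nF(V_n)\}\big|
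\le\|F\|_\infty\E_*|H-H_n|+\E|e(K_n)| .
\]
The right side tends to zero and does not depend on $B_n$, which proves \eqref{eq:condclt}. It
follows that $(X_n,V_n)$ converges in law to $((Z,R,S),Z')$, and (b) follows.

\medskip
\emph{Proof of} (c). Regard $\phi$ as a function of $(x,v)$, with $x=(w,r,s)$. By tightness and
continuity, $Q_n-\phi(X_n,V_n)\to0$ in probability. By uniform integrability, truncating $Q_n$ and
$\phi$ at a high level changes both sides of the assertion by a uniformly small amount. So we may
assume that both are bounded. Put $\bar\phi(x)=\E\,\phi(x,Z')$. On compact sets, $\phi$ is
uniformly approximated by finite sums of products $F_1(x)F_2(v)$ of bounded continuous functions,
and a partition of unity in $x$ lets us keep these sums bounded by $\|\phi\|_\infty$. Hence
\eqref{eq:condclt} and tightness give
$\E|\E\{\phi(X_n,V_n)\mid\Pi_n\}-\bar\phi(X_n)|\to0$. Since $\bar\phi$ is bounded and continuous,
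$\E|\bar\phi(X_n)|\to\E|\bar\phi(Z,R,S)|$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Arbel, J., De Blasi, P. and Pr\"unster, I. (2019). Stochastic approximations to the
Pitman--Yor process. \emph{Bayesian Analysis} 14; arXiv:1806.10867.
\item Argiento, R., Bianchini, I. and Guglielmi, A. (2015). A priori truncation method for
posterior sampling from homogeneous normalized completely random measure mixture models.
arXiv:1507.04528. Journal version: \emph{Electronic Journal of Statistics} 10 (2016), 3516--3547.
\item Argiento, R., Bianchini, I. and Guglielmi, A. (2016). A blocked Gibbs sampler for NGG-mixture
models via a priori truncation. \emph{Statistics and Computing} 26, 641--661.
\item Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in
Dirichlet process mixtures. arXiv:2606.29109.
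\item Barbour, A. D., Holst, L. and Janson, S. (1992). \emph{Poisson Approximation}. Oxford
University Press.
\item Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of
iterated logarithm for Ewens--Pitman model. arXiv:2404.07694.
\item Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures.
\emph{Bernoulli} 25, 1256--1288.
\item Favaro, S. and Teh, Y. W. (2013). MCMC for normalized random measure mixture models.
\emph{Statistical Science} 28, 335--359.
\item Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely
many boxes: general asymptotics and power laws. \emph{Probability Surveys} 4, 146--171.
\item Griffin, J. E. and Walker, S. G. (2011). Posterior simulation of normalized random measure
mixtures. \emph{Journal of Computational and Graphical Statistics} 20, 241--259.
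\item Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors.
\emph{Journal of the American Statistical Association} 96, 161--173.
\item James, L. F., Lijoi, A. and Pr\"unster, I. (2009). Posterior analysis for normalized random
measures with independent increments. \emph{Scandinavian Journal of Statistics} 36, 76--97.
\item Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for
probability measures defined on a filtered space. \emph{Probability Theory and Related Fields} 71,
19--35.
\item Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{Journal of
Mathematics and Mechanics} 17, 373--401.
\item Koriyama, T., Matsuda, T. and Komaki, F. (2022). Asymptotic mixed normality of maximum
likelihood estimator for Ewens--Pitman partition. arXiv:2207.01949.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University
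Press.
\item Lee, J., Miscouridou, X. and Caron, F. (2023). A unified construction for series
representations and finite approximations of completely random measures. \emph{Bernoulli} 29;
arXiv:1905.10733.
\item Li, X. and Campbell, T. (2021). Truncated simulation and inference in edge-exchangeable
networks. \emph{Electronic Journal of Statistics} 15.
\item Mena, R. H., Merkatas, C., Nicoleris, T. and Rodr\'iguez, C. E. (2026). Species sampling
priors through exact augmentation. arXiv:2611.13323.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2024). Independent
finite approximations for Bayesian nonparametric inference. \emph{Bayesian Analysis} 19;
arXiv:2009.10780.
\item Pitman, J. (2003). Poisson--Kingman partitions. In \emph{Statistics and Science: A
Festschrift for Terry Speed}, 1--34. Institute of Mathematical Statistics.
\item Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of
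normalized random measures with independent increments. \emph{Annals of Statistics} 31, 560--585.
\item Takahashi, Y. (1990). Absolute continuity of Poisson random fields. \emph{Publications of the
Research Institute for Mathematical Sciences} 26, 629--647.
\item Zhang, J. and Dassios, A. (2024). Posterior sampling from truncated Ferguson--Klass
representation of normalised completely random measure mixtures. \emph{Bayesian Analysis},
doi:10.1214/24-BA1421.
\end{list}

\end{document}
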